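# Long-window Hamiltonian Learning from Weak Measurements via Adaptive Entangled Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous weak measurements can reveal the time-dependent Hamiltonian of a many-body device without interrupting its evolution. Existing guarantees cover only short windows. We ask how the number of runs grows with the window length $T$, and find that the answer depends on the probe states. For a weakly monitored spin chain, the optimal number is $e^{\Theta(T)}$ with separable probes, even when they are chosen adaptively. It is also $e^{\Theta(T)}$ with nonadaptive probes, even when they are arbitrarily entangled. Both lower bounds allow any processing of the complete measurement records. With probes that are both adaptive and entangled, $\mathrm{poly}(T,1/\epsilon)\log n$ runs reconstruct an $n$-qubit Hamiltonian to accuracy $\epsilon$ on a lattice of any fixed dimension. The protocol prepares time-reversed states from its current estimate and cancels its accumulated error to first order. It needs no conditioning assumption and no classical simulation of the dynamics.

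## I. Introduction

Gate sequences, annealing schedules and Floquet drives are generated by time-dependent Hamiltonians, and they often last for many interaction times. Validating such an operation calls for Hamiltonian learning (HL) over its whole duration, preferably without inserting control pulses that alter it.

Two rigorous approaches avoid such pulses. Stilck França *et al.* [1] prepare product states, stop the evolution at chosen times, and measure in Pauli bases. Their sample complexity is logarithmic in the system size on windows of length $T=O(1)$. Jiménez-Rodríguez, Franceschetto, Acín and Pereira [2], building on the experiment of Siva *et al.* [3], instead monitor every $Z_j$ weakly and continuously. They reduce the reconstruction to local inverse problems driven by separable probes. Their error bound depends on the conditioning and on earlier reconstruction errors, and it is informative for times up to about $1/\|H\|$.

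Other methods work in different settings. A generic static Hamiltonian can be identified at long times because it is conserved [4], which fails under driving. Time-dependent signals can also be learned with control operations applied during the evolution [5, 6].

Long windows pose two difficulties. Scrambling removes the local polarization on which the signals rely, and errors made early feed into later inversions. The simulations of Ref. [2] show both loss of conditioning and accumulation of error, and its authors suggest that entangled probes might help. This raises a question that, to our knowledge, has not been posed: *how does the cost of the reconstruction grow with the window length, and which probes keep it polynomial?*

In this work we answer this question with four results:

1. Adaptive entangled probes learn a lattice Hamiltonian from $\mathrm{poly}(T,1/\epsilon)\log n$ weakly monitored runs.
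2. On a chain, $R$ rounds of adaptivity suffice at an extra cost $e^{O(T/R)}\mathrm{poly}(T/\epsilon)$. For $R=1$ the probes are product states.
3. Separable probes need $e^{\Omega(T)}$ runs, even with adaptivity.
4. Nonadaptive probes need $e^{\Omega(T)}$ runs, even with entanglement.

Concretely, we prepare states that the estimated evolution would turn into product states at the time of interest. Undoing an evolution with a trusted simulator is an idea of Wiebe *et al.* [7, 8], developed for static Hamiltonians. Our readout uses classical-shadow weights [9], and its nonadaptive version is analogous to the localized inverse probes of Ref. [1]. The new ingredient is a closed set of local equations that makes the feedback of earlier errors quadratic, using $Z$ signals alone.

Exponential gains from entanglement [10, 11] and from adaptivity [12, 13] are known for other learning tasks. The closest lower bound concerns learning a unitary from product inputs and product measurements [11]. In our setting the learner also watches the circuit while it runs, and the backaction alters every gate. We control both effects by expanding the record in measurement events.

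Section II defines the problem. Section III presents the protocol, and Sec. IV constructs its probes. Section V gives the error bound and sample complexity, Sec. VI the lower bounds, and Sec. VII an outlook. The appendices complete the proofs.

## II. Preliminaries

We consider $n$ qubits on a subset of $\mathbb Z^d$, with Hamiltonian

$$H(t)=\sum_m\mu_m(t)W_m,\qquad 0\le t\le T,\quad T\ge1. \tag{1}$$

The $W_m$ are known, distinct, nonidentity Pauli strings whose supports have diameter at most $\ell$. Each $\mu_m$ is 1-Lipschitz and satisfies $|\mu_m|\le1$.

A string is *diagonal* if it contains only $\mathbb 1$ and $Z$, and *off-diagonal* otherwise. As in Ref. [2], the targets are the off-diagonal coefficients, and any diagonal coefficients are known. Given $\epsilon,\delta\le1/2$, the task is to output functions $g_m$ such that

$$\max_m\sup_{t\le T}|g_m(t)-\mu_m(t)|\le\epsilon \tag{2}$$

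with probability at least $1-\delta$.

We write $\tau=2^{-n}\mathrm{Tr}$ and $\|A\|_2^2=\tau(A^\dagger A)$. The operator norm is $\|A\|$ and the unnormalized trace norm is $\|A\|_1$. Constants $C,c>0$, including those hidden in $O(\cdot)$, depend only on $d$ and $\ell$.

### A. Continuous weak measurements and probes

In each run the learner chooses a probe state and monitoring rates $\Gamma_j(t)$, and applies no further operations. We use the measurement model of Ref. [2]. The average state and the integrated homodyne currents obey

$$\dot\rho=-i[H,\rho]+\sum_j\frac{\Gamma_j}{2}(Z_j\rho Z_j-\rho),\qquad dy_j=\sqrt{2\Gamma_j}\,\langle Z_j\rangle_{\rm c}\,dt+d\beta_j. \tag{3}$$

Here $\langle\cdot\rangle_{\rm c}$ refers to the conditional state, and the $\beta_j$ are independent Wiener processes. Reference [2] works with constant rates and $\Gamma_jT\ll1$. We call constant rates with $\Gamma_jT\le1$ the *weak-measurement regime*. For time-dependent rates we will use the constant $\gamma_0=2^{-17}$.

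**Definition 1 (Rounds of adaptivity).** A protocol has $R$ rounds if its runs form $R$ batches, and the probes and rates of each batch depend only on internal randomness and on the records of earlier batches. It is *nonadaptive* if $R=1$.

### B. Light cones

We use the Lieb–Robinson bound in the following form [14, 15]. Let $U(t,s)$ be the propagator of a Hamiltonian of the form (1), with piecewise continuous coefficients bounded by one. Let $A$ be Hermitian, with $\|A\|\le1$ and support of diameter $O(1)$. Evolving $A$ with only the terms within distance $r$ of its support gives an operator $A_r$ on $O(1+r^d)$ qubits, and

$$\|U(t,s)^\dagger AU(t,s)-A_r\|\le Ce^{v(t-s)-r} \tag{4}$$

for a constant $v\ge1$.

## III. Protocol description

### A. Overview

The protocol builds an estimate $G(t)=\sum_mg_m(t)W_m$, with $|g_m|\le1$, one time step at a time. Let $U(t)$ and $\hat U(t)$ be the propagators of $H$ and $G$. We define the *echo* and its action on operators by

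$$V(t)=U(t)\hat U(t)^\dagger,\qquad \alpha_t(A)=V(t)^\dagger AV(t).$$

If $G$ is accurate, then $\alpha_t$ nearly fixes every local operator, however strongly $U(t)$ scrambles. The protocol measures the small deviations and converts them into the next value of $G$.

### B. From the echo to local equations

For every nonidentity Pauli string $P$, fix a single-qubit Pauli operator $A_P$ that anticommutes with it. When $P$ is off-diagonal, take $A_P$ to be one of the monitored operators $Z_j$. The *echo coordinates* are the real numbers

$$\kappa_t(P)=\tfrac i2\,\tau\big(PA_P\,\alpha_t(A_P)\big), \tag{5}$$

extended linearly to traceless operators. They vanish at $t=0$. If $V$ is generated by a small Hermitian operator, they are its Pauli coefficients to first order. The next statement does not require $V$ to be close to the identity.

**Proposition 1 (Echo equations).** Suppose that $|\mu_m-g_m|\le\Delta$ on $[0,t]$ for all $m$.

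(a) Every single-qubit Pauli operator $A$ satisfies $\|\alpha_t(A)-A\|_2\le C\Delta T^{1+d/2}$.

(b) Let $\eta$ be any common upper bound on these norms. Then $|\kappa_t(P)|\le\eta/2$ for all $P$. For $P$ of diameter at most $3\ell$,

$$\frac{d}{dt}\kappa_t(P)=\tau\big(P(H-G)\big)+\kappa_t\big(-i[P,G]\big)+O(\eta^2+\Delta\eta). \tag{6}$$

The proof is in Appendix A.1.

For $P=W_m$, the first term on the right of Eq. (6) is the desired correction $\mu_m-g_m$. The second term carries the first-order effect of all earlier errors. Treating it as an error would give a Grönwall bound that grows at least exponentially with $T$, so we subtract it instead.

That term involves diagonal coordinates, which the signals do not provide. For diagonal $P$, however, the first term of Eq. (6) vanishes, and $[P,G]$ contains only off-diagonal strings. The missing coordinates are therefore time integrals of measured ones, and they do not feed back into themselves.

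### C. Hamiltonian reconstruction step-by-step

Choose a step $h$ with $T/h$ an integer, and put $t_k=kh$. The diagonal coefficients of $G$ are the known ones. Its off-diagonal coefficients take constant values $g_m^{(k)}$ on $[t_k,t_{k+1})$, with the last interval closed. They are always clipped to $[-1,1]$.

1. *Initialization.* With the provisional choice $G=0$, estimate $\kappa_h(W_m)$, and set $g_m^{(0)}$ to this estimate divided by $h$. Then set $\hat\kappa_0=0$.

2. *Measure the echo.* With $G$ fixed on $[0,t_{k+1})$, obtain estimates $\hat\kappa_{k+1}(P)$ of $\kappa_{t_{k+1}}(P)$ for all off-diagonal $P$ of diameter at most $3\ell$.

3. *Integrate the unmeasured coordinates.* For diagonal $P$ of diameter at most $2\ell$, set
$$\hat\kappa_{k+1}(P)=\hat\kappa_k(P)+h\,\hat\kappa_k\big(-i[P,G(t_k)]\big). \tag{7}$$

4. *Extend the estimate.* For off-diagonal $W_m$, set
$$g_m^{(k+1)}=g_m^{(k)}+\frac{\hat\kappa_{k+1}(W_m)-\hat\kappa_k(W_m)}h-\hat\kappa_k\big(-i[W_m,G(t_k)]\big). \tag{8}$$

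Steps 2–4 are repeated for $k=0,\dots,T/h-2$. Each commutator has $O(1)$ terms, so an update takes $O(n)$ arithmetic operations.

## IV. Time-reversed probe construction

Let $|\phi\rangle$ be a product of independent, uniformly random eigenstates of $X$, $Y$ and $Z$, with single-qubit projectors $\phi_i$. To measure the echo at time $t$, we prepare

$$\hat U(s)^\dagger|\phi\rangle,\qquad 0\le s\le t. \tag{9}$$

For $s=t$ the whole estimated evolution is reversed physically. For $s<t$ the remainder is reversed in postprocessing. For $s=0$ the probe is separable and independent of the data.

**Proposition 2 (Echo readout).** Let $0<\xi\le\min\{t,1/2\}$, and monitor every qubit at the constant rate $\Gamma=\xi/T^{d+1}$. One run with the probe (9) gives an estimator of $\kappa_t(P)$ for every off-diagonal $P$ of diameter at most $3\ell$. Each estimator has bias $O(\xi)$ and is sub-Gaussian with variance proxy $O(w^2T^{d+1}/\xi^2)$. Here $w=1$ if $s=t$, and in general

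$$w=\exp\Big[O\big((t-s+\log\xi^{-1})^d\big)\Big].$$

If $s=t$ and the qubits are instead monitored only during $[t-\xi,t]$, at rate $\gamma_0/\xi$, the bias is $O(\xi)$ and the variance proxy is $O(1)$.

*Proof.* Write $A_P=Z_j$ and $B=iPZ_j$. By Eq. (4), the operator $\hat U(t,s)^\dagger B\hat U(t,s)$ is within $\xi$ of a Hermitian operator $B'$ of norm one on $O((t-s+\log\xi^{-1})^d)$ qubits. For $s=t$ take $B'=B$. The estimator is $\omega\hat z_j/2$, where

$$\omega=\mathrm{Tr}\Big[B'\bigotimes_i(3\phi_i-\mathbb 1)\Big],\qquad \hat z_j=\frac{y_j(t)-y_j(t-\xi)}{\xi\sqrt{2\Gamma}}.$$

Since $3\phi_i-\mathbb 1$ has trace one and trace norm three, $|\omega|\le3^{|\mathrm{supp}B'|}$. Given $\phi$, the variable $\hat z_j$ is the sum of a term in $[-1,1]$ and a centered Gaussian of variance $1/(2\Gamma\xi)$. This gives both variance proxies.

Expanding $B'$ in Pauli strings gives $\mathbb E[\omega|\phi\rangle\langle\phi|]=2^{-n}B'$. Let $\Phi_t$ be the channel that solves the master equation (3), and let $O_j$ be the average of $\Phi_{t'}^\dagger(Z_j)$ over $t'\in[t-\xi,t]$. Then

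$$\mathbb E[\omega\hat z_j]=\tau\big(\hat U(s)^\dagger B'\hat U(s)\,O_j\big).$$

Appendix A.2 shows that $\|O_j-U(t)^\dagger Z_jU(t)\|=O(\xi)$ for both monitoring schedules. The right side therefore equals $\tau(B\,\alpha_t(Z_j))+O(\xi)=2\kappa_t(P)+O(\xi)$. ∎

Preparing the state (9) requires a trusted device that evolves under a known lattice Hamiltonian. An operator-norm error $\xi$ in the preparation unitary adds only $O(\xi)$ to the bias, so a product-formula circuit of polynomial size is enough.

## V. Error bounds and sample complexity

We first bound the reconstruction error for given readout errors, and then count the runs.

**Proposition 3 (Coefficient reconstruction error).** Suppose that every coordinate measured in Steps 1 and 2 has error $O(h^2)$. There are constants $b,c$ such that, if $h\le cT^{-d-3}$, then

$$\max_m\sup_{t\le T}|g_m(t)-\mu_m(t)|\le bh.$$

We outline the argument here and complete it in Appendix A.3. If the error so far is $O(h)$, Proposition 1 gives $\eta=O(hT^{1+d/2})$. Equation (6) then holds up to $O(\eta^2)$, and Step 3 accumulates this remainder for a time at most $T$. The next error is $O(h+T^{d+3}h^2)$, whose quadratic part is harmless for small $h$.

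**Theorem 1 (Sample complexity).** Take $h$ to be a sufficiently small constant multiple of $\min\{\epsilon,T^{-d-3}\}$, and put

$$N_0=T^{d+2}\,h^{-9}\log\frac{nT}{h\delta}.$$

The guarantee (2) can be achieved in the weak-measurement regime, with $\Gamma=h^2/T^{d+1}$, in either of two ways.

(a) With $T/h$ rounds, $O(N_0)$ runs and $O(nN_0)$ arithmetic operations of postprocessing suffice.

(b) With $R\ge1$ rounds, it suffices to use

$$N_0\exp\Big[O\big((T/R+\log h^{-1})^d\big)\Big]$$

runs. For $R=1$ all probes are random products of Pauli eigenstates.

*Proof.* Apply Proposition 2 with $\xi=h^2$, using a separate set of runs for each of the $T/h$ measurement steps. Conditioned on the data used earlier, the estimators within a step are independent across runs. Hoeffding's inequality and a union bound over the $O(nT/h)$ coordinates show that

$$O\big(w^2T^{d+1}h^{-8}\log(nT/h\delta)\big)$$

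runs per step make all readout errors $O(h^2)$ with probability $1-\delta$. Proposition 3 then gives (2).

For (a), take $s=t$ in every step. For (b), split the steps into at most $R$ consecutive groups of at most $\lceil T/(hR)\rceil$ steps, and attach the initialization to the first. In a group starting at step $k_0$, take $s=t_{k_0}$. Its probes depend only on earlier groups, and $t-s\le T/R+h$. ∎

The exponents in Theorem 1 are not optimized. For analytic coefficients, its output can seed a Newton iteration with a much smaller cost at high precision.

**Theorem 2 (Analytic coefficients).** Suppose that $T$ is an integer and $|\mu_m^{(k)}|\le k!$ for all $k\ge0$. If time-dependent rates with $\int_0^T\Gamma_j\,dt\le\gamma_0$ are allowed, then

$$\big(T^2\epsilon^{-2}+\mathrm{poly}(T)\big)\,\mathrm{polylog}(1/\epsilon)\,\log(nT/\delta)$$

runs suffice for (2).

The proof is in Appendix A.4.

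Both theorems extend to the readout of Ref. [1], in which a run ends at a chosen time with a projective Pauli measurement. The outcome for $A_P$ then replaces $\hat z_j$, so every coordinate is measured directly. Step 3 becomes unnecessary, and Eq. (8) learns the diagonal coefficients as well.

## VI. Lower bounds for separable and nonadaptive probes

We now show that Theorem 1(a) needs both of its resources. The learner may use the complete records, including all correlations between times and sites, and has unlimited computing power.

**Theorem 3 (Lower bounds).** For each case below there is a chain of $O(T)$ qubits, with the off-diagonal strings of diameter at most two as its Pauli structure, on which the stated number of runs is necessary to achieve (2) with $\epsilon=1/2$ and $\delta=1/3$.

(a) Suppose that the protocol uses only separable probes, or that it is nonadaptive. In the weak-measurement regime it needs $e^{\Omega(T)}$ runs. The same holds for time-dependent rates with $\int_0^T\Gamma_j\,dt\le\gamma_0$.

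(b) Suppose that the protocol is as in (a), but each run uses a common constant rate of arbitrary size. Then it needs $e^{\Omega(\sqrt T)}$ runs.

(c) Suppose that the probes are prepared from product states by adaptively chosen nearest-neighbor circuits of depth $L\ge1$, and that $\int_0^T\Gamma_j\,dt\le\gamma_0/(4L+1)$. Then the protocol needs $\Omega(e^{cT/L})$ runs.

The hard instances hide the sign of a single pulse. Qubit $0$ sits at the end of the chain, and a network of swaps carries $M$ two-qubit blocks past it. Qubit $0$ controls a gate $u_b$ on each block $b$ and then receives a pulse $\pm f(t)X_0$.

The sign is visible only through the remaining coherence of qubit $0$. Without monitoring, that coherence is governed by the expectation of $\bigotimes_bu_b$. It is exponentially small for every separable probe if the $u_b$ are copies of a gate with no product eigenvector. It is also exponentially small on average for every fixed probe if the $u_b$ are random.

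Monitoring can restore some coherence, but each measurement event affects at most two blocks. Appendix B sums over all such events and completes the proof.

**Main result.** *For spin chains in the weak-measurement regime, at fixed accuracy and up to a factor $\log n$, the number of runs needed to learn a window of length $T$ is as follows.*

| Probes | Nonadaptive | Adaptive |
|---|---|---|
| Separable | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ |
| Entangled | $e^{\Theta(T)}$ | at most $\mathrm{poly}(T)$ |

The exponential entries combine Theorem 1(b), at $d=R=1$, with Theorem 3(a). The remaining entry is Theorem 1(a).

## VII. Conclusion and outlook

With the separable probes of Ref. [2], the worst-case cost of weak-measurement HL is exponential in the window length. Better integrators, larger probe ensembles and other estimators cannot change this. Time-reversed probes make the cost polynomial and remove the need to propagate states classically. When the monitoring is as weak as in Theorem 1, Theorem 3(c) shows that polynomial cost requires preparation circuits of depth $\Omega(T/\log T)$.

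The protocol assumes trusted state preparation and no noise beyond the monitoring, and its polynomial has high degree. The lower bounds are worst-case statements about signs, so other features of $H(t)$ may be cheaper to learn.

Three questions remain open. For $d\ge2$, the cost with separable probes lies between $e^{\Omega(T)}$ and $e^{O(T^d)}$. On a chain, we do not know whether the trade-off $e^{O(T/R)}$ is optimal for $R>1$. Nor do we know whether the exponent $\sqrt T$ in Theorem 3(b) can be improved.

## References

[1] D. Stilck França, T. Möbus, C. Rouzé and A. H. Werner, *Learning and certification of local time-dependent quantum dynamics and noise*, arXiv:2510.08500.

[2] J. Jiménez-Rodríguez, G. Franceschetto, A. Acín and L. Pereira, *Rigorous time-dependent Hamiltonian learning via continuous weak measurements*, arXiv:2607.16047.

[3] K. Siva *et al.*, PRX Quantum **4**, 040324 (2023).

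[4] C. Cedillo Vayson de Pradenne, J. Cotler and H.-Y. Huang, *Learning Hamiltonians at long times*, arXiv:2606.05690.

[5] W. Gong, B. Ye, D. Mark and S. Choi, *Robust multiparameter estimation using quantum scrambling*, arXiv:2601.23283.

[6] *Learning structure and parameters of periodically modulated Hamiltonians*, arXiv:2612.10242.

[7] N. Wiebe, C. Granade, C. Ferrie and D. G. Cory, Phys. Rev. Lett. **112**, 190501 (2014).

[8] N. Wiebe, C. Granade and D. G. Cory, *Quantum bootstrapping via compressed quantum Hamiltonian learning*, arXiv:1409.1524.

[9] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[10] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, arXiv:2111.05881.

[11] S. Jerbi *et al.*, *The power and limitations of learning quantum dynamics incoherently*, arXiv:2303.12834.

[12] S. Chen, W. Gong and Z. Zhang, *Adaptivity can help exponentially for shadow tomography*, arXiv:2412.19022.

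[13] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, arXiv:2610.38922.

[14] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).

[15] B. Nachtergaele, R. Sims and A. Young, J. Math. Phys. **60**, 061101 (2019).

[16] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time* (Springer, 2009).

## Appendix A: Details of the upper bounds

### 1. Proof of Proposition 1

**Part (a).** Put $A(s)=U(t,s)^\dagger AU(t,s)$. Differentiating $\hat U(s)^\dagger A(s)\hat U(s)$ in $s$ gives

$$\|\alpha_t(A)-A\|_2\le\int_0^t\big\|[H(s)-G(s),A(s)]\big\|_2\,ds.$$

With $r_0=\lceil vT\rceil$, Eq. (4) gives the decomposition

$$A(s)=A_{r_0}+\sum_{r>r_0}(A_r-A_{r-1}). \tag{A1}$$

The term with index $r$ has norm $O(e^{r_0-r})$ and acts on $O(r^d)$ qubits. It overlaps $O(r^d)$ terms of $H-G$. Since Pauli strings are orthonormal, the sum of those terms has 2-norm $O(\Delta r^{d/2})$. Using $\|[X,Y]\|_2\le2\|X\|_2\|Y\|$ and summing over $r$ bounds the integrand by $O(\Delta T^{d/2})$.

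**Part (b).** We suppress $t$ and write $\partial S=\alpha(S)-S$. Since $\tau(P)=0$, we have $\kappa(P)=\frac i2\tau(PA_P\,\partial A_P)$, so $|\kappa(P)|\le\eta/2$.

For Pauli strings $Q,S$ with arbitrary phases, define $\chi(Q,S)=\pm1$ by $QS=\chi(Q,S)SQ$, and put

$$c_Q(S)=\tau(QS^\dagger\partial S).$$

This does not depend on the phase of $S$. Telescoping gives $\|\partial S\|_2=O(\eta)$ for strings of bounded weight. For two such strings, the identity

$$\partial(SS')=(\partial S)S'+S\,\partial S'+(\partial S)(\partial S')$$

and the Cauchy–Schwarz inequality give

$$c_Q(SS')=\chi(Q,S')\,c_Q(S)+c_Q(S')+O(\eta^2).$$

The left side is symmetric in $S$ and $S'$, because $SS'=\pm S'S$. For $Q$ not proportional to $\mathbb 1$, take $S'=A_Q$ and use $c_Q(A_Q)=-2i\kappa(Q)$. Comparing the two orders yields

$$c_Q(S)=\begin{cases}-2i\kappa(Q)+O(\eta^2),&\chi(Q,S)=-1,\\ O(\eta^2),&\chi(Q,S)=+1.\end{cases} \tag{A2}$$

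Now let $A=A_P$, $a_m=\chi(W_m,A)$, $p_m=\chi(W_m,P)$ and $S_m=W_mA$. Inserting

$$\dot\alpha(A)=\alpha(i[H,A])-i[G,\alpha(A)]$$

into Eq. (5) gives the exact identity

$$\dot\kappa(P)=\sum_{a_m=-1}\mu_m\,\tau\big(PW_mS_m^\dagger\alpha(S_m)\big)+\sum_{a_mp_m=-1}a_mg_m\,\tau\big(PW_mA\,\alpha(A)\big).$$

Both sums have $O(1)$ terms.

If $W_m=P$, this term occurs in both sums. Since $\tau(S^\dagger\alpha(S))=1-\frac12\|\partial S\|_2^2$, it contributes $\mu_m-g_m+O(\eta^2)$.

If $W_m\ne P$, the two traces are $c_{PW_m}(S_m)$ and $c_{PW_m}(A)$. The relevant signs are $\chi(PW_m,S_m)=-a_mp_m$ and $\chi(PW_m,A)=-a_m$. By Eq. (A2), up to $O(\eta^2)$ the contribution is:

- zero, if $p_m=1$;
- $-2i\mu_m\kappa(PW_m)$, if $p_m=-1$ and $a_m=-1$;
- $-2ig_m\kappa(PW_m)$, if $p_m=-1$ and $a_m=1$.

Replacing $\mu_m$ by $g_m$ in the second case costs $O(\Delta\eta)$. Since $-i[P,G]=-2i\sum_{p_m=-1}g_mPW_m$, Eq. (6) follows. ∎

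### 2. Backaction in the readout

Dephasing leaves $Z_j$ invariant, so $\frac d{dt}\Phi_t^\dagger(Z_j)=\Phi_t^\dagger(i[H,Z_j])$ has norm $O(1)$. Thus $O_j$ is within $O(\xi)$ of both $\Phi_t^\dagger(Z_j)$ and $\Phi_{t-\xi}^\dagger(Z_j)$.

For pulsed monitoring, the latter equals $U(t-\xi)^\dagger Z_jU(t-\xi)$, which is within $O(\xi)$ of $U(t)^\dagger Z_jU(t)$.

For constant monitoring, take $A=Z_j$ and differentiate $\Phi_s^\dagger(A(s))$. Since $\Phi_s^\dagger$ contracts the operator norm,

$$\|\Phi_t^\dagger(Z_j)-U(t)^\dagger Z_jU(t)\|\le\frac\Gamma2\int_0^t\sum_i\|[Z_i,A(s)]\|\,ds.$$

By Eq. (A1) the sum is $O(T^d)$. The right side is therefore $O(\Gamma T^{d+1})=O(\xi)$. ∎

### 3. Proof of Proposition 3

In the initialization, $G=0$ and $t\le h$. Since $\|[H,A]\|=O(1)$, we may take $\eta=O(h)$ and $\Delta=1$. Equation (6) gives $\dot\kappa_t(W_m)=\mu_m(t)+O(h)$. Hence $|g_m^{(0)}-\mu_m(t)|\le C_1h$ on $[0,h]$.

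Suppose inductively that the error is at most $\Delta=bh$ on $[0,t_{k+1})$, where $b\ge1$. Put $\eta=CbhT^{1+d/2}$, with $C\ge1$ from Proposition 1(a), and take $h$ small enough that $\eta\le1$. Then $h\le\Delta\le\eta$. None of the implied constants below depends on $b$.

Equation (6) gives $|\dot\kappa_t(P)|=O(\eta)$ for strings of diameter at most $3\ell$. The coefficients of $G$ vary by at most $h$ within a step. So, for $P$ of diameter at most $2\ell$, the term $\kappa_t(-i[P,G(t)])$ varies by $O(h\eta)$ within a step. Integrating Eq. (6) gives, for $k'\le k$,

$$\frac{\kappa_{t_{k'+1}}(P)-\kappa_{t_{k'}}(P)}h=\frac1h\int_{t_{k'}}^{t_{k'+1}}\tau\big(P(H-G)\big)\,dt+\kappa_{t_{k'}}\big(-i[P,G(t_{k'})]\big)+O(\eta^2). \tag{A3}$$

For diagonal $P$ the integral vanishes, and the commutator involves only measured coordinates. Comparison with Eq. (7) shows that each step adds $O(h^3+h\eta^2)$ to the error of $\hat\kappa(P)$. Every diagonal coordinate therefore has error $O(T\eta^2)$.

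Next take $P=W_m$ and compare Eq. (A3) with Eq. (8). The value $g_m^{(k+1)}$ differs from the mean of $\mu_m$ over $[t_k,t_{k+1}]$ by $O(h+T\eta^2)$. That mean is within $2h$ of $\mu_m$ on the next interval, and clipping cannot increase the error. After enlarging $C_1$, the new error is at most

$$C_1h+C_2b^2T^{d+3}h^2.$$

Take $b=2C_1$. This expression is at most $bh$ whenever $h\le(2C_2bT^{d+3})^{-1}$, which closes the induction. ∎

### 4. Proof of Theorem 2

Let $G$ be piecewise continuous, with error at most $\Delta$ on $[0,T]$. Put $\tilde\kappa_t(P)=\kappa_t(P)$ for off-diagonal $P$, and $\tilde\kappa_t(P)=\int_0^t\kappa_s(-i[P,G(s)])\,ds$ for diagonal $P$. Apply Proposition 1 first to the diagonal strings and then to an off-diagonal $W_m$. This gives

$$f_m(t):=g_m(t)+\dot\kappa_t(W_m)-\tilde\kappa_t\big(-i[W_m,G(t)]\big)=\mu_m(t)+O(T^{d+3}\Delta^2). \tag{A4}$$

On each unit interval, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $q$. The shifted Legendre polynomials satisfy $|L_i|\le1$, $|L_i'|\le i(i+1)$ and $\int L_i^2=1/(2i+1)$. Hence $\Pi$ has norm at most $(q+1)^2$ in the supremum norm. Taylor expansion about the midpoint approximates $\mu_m$ within $2^{-q-1}$. Some $q=O(\log\epsilon^{-1})$ therefore gives $\sup|\Pi\mu_m-\mu_m|\le\epsilon/8$.

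After integrating by parts and exchanging integrals, each moment $\int L_if_m$ is a sum of:

- a known number;
- two values of $\pm\kappa(W_m)$ at integer times;
- $O(1)$ integrals $\int_0^T\lambda_P(t)\kappa_t(P)\,dt$, with $P$ off-diagonal and known weights $|\lambda_P|=O(q^2)$.

We estimate these with the pulsed readout of Proposition 2, taking $\xi=c\epsilon/(Tq^4)$. The integer times are measured separately. For the integrals we draw $t$ uniformly from $[0,T]$ and share the runs among all moments. When $t<\xi$ we use the estimate zero, since $\kappa_t(P)=O(t)$.

By Hoeffding's inequality, $O(T^2q^8\epsilon^{-2}\log(nTq/\delta'))$ runs give every moment within $\epsilon/(8(q+1)^2)$ with probability $1-\delta'$. The clipped estimate of $\Pi f_m$ then differs from $\mu_m$ by at most

$$Cq^2T^{d+3}\Delta^2+\epsilon/4.$$

Theorem 1(a) supplies a starting error $\Delta\le(2Cq^2T^{d+3})^{-1}$ from $\mathrm{poly}(T,q)\log(n/\delta)$ runs. As long as $\Delta>\epsilon$, each iteration replaces $\Delta$ by at most $\Delta/2+\epsilon/4$. Thus $O(\log\epsilon^{-1})$ iterations suffice, and we divide the failure probability among them. ∎

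## Appendix B: Details of the lower bounds

### 1. The hard Hamiltonians

The chain consists of qubit $0$ followed by $M$ blocks of two qubits. We alternate a layer that swaps the blocks at positions $(1,2),(3,4),\dots$ with a layer that swaps those at $(2,3),(4,5),\dots$. Each block travels in one direction until it reflects at an end, so it reaches position $1$ within $2M$ layers. When block $b$ first occupies that position, we insert the gate

$$|0\rangle\langle0|\otimes\mathbb 1+|1\rangle\langle1|\otimes u_b$$

on qubit $0$ and that block. We use two choices of gates.

- Against separable probes, $u_b=\exp(-i\frac\pi2XX-i\frac\pi4YY)$ for every $b$.
- Against nonadaptive probes, the $u_b$ are independent, uniformly random two-qubit Pauli strings, up to irrelevant phases.

Every gate is a product of $O(1)$ rotations by off-diagonal strings that act on the qubits of that gate and commute with $Z_0$. A controlled rotation by $P$ uses $P$ and $Z_0P$, and a diagonal string is proportional to a product of two off-diagonal ones. A swap uses $XX$, $YY$ and $ZZ$ rotations, and the last is a $YY$ rotation conjugated by $X$ rotations. Each rotation is realized by an admissible pulse of fixed duration.

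After this circuit we apply $\pm f(t)X_0$ on $[T-2,T]$, where $f$ is a triangular pulse of height one. For a large enough $T'\le T$ and $M=\lfloor cT'\rfloor$, the whole sequence fits in $[T-T',T]$. We set the Hamiltonians $H^\pm$ to zero before it starts.

### 2. Suppression of the coherence

For a state $\rho$, let $\sigma=\langle1|\rho|0\rangle$, with the matrix element taken on qubit $0$. For a set $F$ of blocks, define

$$\sigma_F=\mathrm{Tr}_{F^c}\Big[\Big(\bigotimes_{b\notin F}u_b\Big)\sigma\Big].$$

We claim that

$$\mathbb E_u\|\sigma_F\|_1\le2^{-M/2}\,4^{|F|} \tag{B1}$$

in both settings, where $\mathbb E_u$ averages over the gates when they are random.

*Separable $\rho$.* The gate $u_b$ is diagonal in the Bell basis, with eigenvalues $e^{\pm i\pi/4}$ and $e^{\pm3i\pi/4}$. A product state has weight at most $1/2$ on each Bell state. The extreme points of this set of weights put $1/2$ on two eigenvalues, so $|\langle u_b\rangle|\le2^{-1/2}$. Hence $\|\sigma_F\|_1\le2^{-(M-|F|)/2}$ for product states, and by convexity for separable states.

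*Arbitrary $\rho$, independent of the random gates.* Parseval's identity for the Pauli basis on $F^c$ gives

$$\mathbb E_u\mathrm{Tr}(\sigma_F^\dagger\sigma_F)=4^{-(M-|F|)}\,\mathrm{Tr}(\sigma^\dagger\sigma)\le4^{-(M-|F|)}.$$

Since $\|\sigma_F\|_1^2\le4^{|F|}\mathrm{Tr}(\sigma_F^\dagger\sigma_F)$, we obtain $\mathbb E_u\|\sigma_F\|_1\le2^{-M}4^{|F|}$.

### 3. The record of one run

**Lemma 1.** Suppose that the state at time $T-T'$ satisfies Eq. (B1) for all $F$, and that

$$\nu:=\frac12\sum_{j\ne0}\int_{T-T'}^T\Gamma_j\,dt\le\gamma_0M.$$

Then the total variation distance between the records on $[T-T',T]$ under $H^+$ and $H^-$ satisfies $\mathbb E_u\mathrm{TV}\le2e^{-M/10}$.

*Proof.* We use the linear form of quantum trajectories [16]. The record has density $p(y)=\mathrm{Tr}(K\rho K^\dagger)$ with respect to Wiener measure, where $K$ starts at $\mathbb 1$ and

$$dK=\Big(-iH-\tfrac14\sum_j\Gamma_j\Big)K\,dt+\sum_j\sqrt{\Gamma_j/2}\;Z_jK\,dy_j.$$

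In this proof, $\mathbb E$ denotes expectation under Wiener measure.

*Step 1: separate qubit $0$.* The circuit commutes with $Z_0$, and the final pulse acts on qubit $0$ alone. Therefore

$$K^\pm=(J^\pm\otimes\mathbb 1)\sum_{z=0,1}|z\rangle\langle z|\otimes K^{(z)}.$$

The operator $J^\pm$ contains the pulse and the monitoring of qubit $0$. It depends only on $y_0$, and $J^-=ZJ^+Z$. The operators $K^{(z)}$ depend only on the other currents.

Put $E=(J^+)^\dagger J^+$. Then

$$p^+-p^-=4\,\mathrm{Re}\big(E_{01}\,\mathrm{Tr}[K^{(1)}\sigma K^{(0)\dagger}]\big).$$

The currents are independent under Wiener measure, so

$$\mathrm{TV}\le2\,\mathbb E|E_{01}|\;\mathbb E\big|\mathrm{Tr}[K^{(1)}\sigma K^{(0)\dagger}]\big|. \tag{B2}$$

Both expectations are at most one by Cauchy–Schwarz, because $\mathbb E\,E=\mathbb 1$ and $\mathbb E\,K^{(z)\dagger}K^{(z)}=\mathbb 1$.

*Step 2: expand in measurement events.* Let $U_z$ be the propagator of the blocks when qubit $0$ has value $z$. Iterating the stochastic equation gives

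$$K^{(z)}=e^{-\nu/2}\sum_{k\ge0}\ \sum_{j_1,\dots,j_k\ne0}\ \int_{s_1<\dots<s_k}U_z(T,s_k)Z_{j_k}\cdots Z_{j_1}U_z(s_1,T-T')\prod_{i=1}^k\sqrt{\frac{\Gamma_{j_i}(s_i)}2}\,dy_{j_i}(s_i).$$

We say that an event $(j,s)$ *spoils* the block that occupies qubit $j$ at time $s$. If that qubit is taking part in a swap, the event spoils both blocks being swapped. Write $K^{(z)}=\sum_FK_F^{(z)}$, where $K_F^{(z)}$ collects the event sequences whose set of spoiled blocks is exactly $F$.

The operator product in each integrand is unitary, so the Itô isometry gives

$$\mathbb E\,K_F^{(z)\dagger}K_F^{(z)}=\pi_F\,\mathbb 1. \tag{B3}$$

Here $\pi_F$ is the probability that independent Poisson processes of intensities $\Gamma_j/2$ spoil exactly $F$.

An unspoiled block undergoes perfect swaps, together with $u_b$ when $z=1$. Thus $K_F^{(z)}$ is a fixed permutation of the blocks, multiplied by $\bigotimes_{b\notin F}u_b^z$ and by an operator on $F$.

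In $\mathrm{Tr}[K_F^{(1)}\sigma K_{F'}^{(0)\dagger}]$ the permutation cancels. Tracing out the blocks outside $F\cup F'$ replaces $\sigma$ by $\sigma_{F\cup F'}$. We expand this operator in its singular value decomposition and apply Cauchy–Schwarz and Eq. (B3) to each term. This gives

$$\mathbb E\big|\mathrm{Tr}[K_F^{(1)}\sigma K_{F'}^{(0)\dagger}]\big|\le\sqrt{\pi_F\pi_{F'}}\;\|\sigma_{F\cup F'}\|_1.$$

*Step 3: sum over the spoiled sets.* Equations (B1) and (B2), followed by Cauchy–Schwarz, give

$$\tfrac12\,\mathbb E_u\mathrm{TV}\le2^{-M/2}\Big(\sum_F\sqrt{\pi_F}\,4^{|F|}\Big)^2\le2^{-M/2}\Big(\sum_F8^{-|F|}\Big)\Big(\sum_F\pi_F\,128^{|F|}\Big).$$

The first sum is $(9/8)^M$. The number of events is Poisson with mean $\nu$, and each event spoils at most two blocks. The second sum is therefore at most $\exp(2^{14}\nu)\le e^{M/8}$. Finally,

$$-\tfrac12\log2+\log\tfrac98+\tfrac18<-\tfrac1{10}.\qquad∎$$

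### 4. Proof of Theorem 3

**Part (a).** Take $T'=\gamma_0T$. Under either assumption on the rates, each of the $2M$ block qubits has $\int_{T-T'}^T\Gamma_j\,dt\le\gamma_0$, so $\nu\le\gamma_0M$.

Condition on the record before time $T-T'$. The Hamiltonian vanishes there, so this record depends on neither the sign nor the gates. Its Kraus operator is a product of single-qubit operators. A separable probe therefore stays separable, and a nonadaptive probe stays independent of the random gates. Lemma 1 thus bounds the distance between the full records of one run by $2e^{-M/10}$.

For separable probes this bound is uniform over the learner's choices. Coupling the runs one after another bounds the distance between the transcripts of $N$ adaptive runs by $2Ne^{-M/10}$.

For a nonadaptive protocol, fix its internal randomness and add the distances of the $N$ independent runs. Averaging over the gates and the randomness shows that some fixed choice of gates obeys the same bound.

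Accuracy $1/2$ determines the sign of the final pulse. Success probability $2/3$ for both signs requires distance at least $1/3$. Hence $N\ge e^{M/10}/6=e^{\Omega(T)}$.

**Part (b).** Take $T'=\sqrt T$. A run with $\Gamma\le\gamma_0/\sqrt T$ is covered by Lemma 1 as above.

For larger $\Gamma$, apply Eq. (B2) to the whole run. Just before the pulse, $J^+$ is diagonal, with entries

$$\exp\big(\pm\sqrt{\Gamma/2}\;y_0(T-2)-\Gamma(T-2)/2\big).$$

Their product is $e^{-\Gamma(T-2)}$, so $\mathbb E|E_{01}|\le e^{-\Gamma(T-2)}$. In both cases a run contributes distance $e^{-\Omega(\sqrt T)}$, and we conclude as in (a).

**Part (c).** Take $T'=T$, and let each block consist of two cells of $4L+1$ qubits. The Bell-diagonal gate $u_b$ acts on the two cell centers. Using nearest-neighbor swaps, a block swap or a controlled gate takes time $O(L)$ and touches no other block. We can thus take $M=\lfloor cT/L\rfloor$, and the assumption on the rates again gives $\nu\le\gamma_0M$.

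Each center is at distance greater than $2L$ from every qubit outside its cell. In a probe of depth $L$, the centers of the blocks outside $F$ are therefore in a product state, uncorrelated with qubit $0$ and the blocks in $F$. The proof of Eq. (B1) for product states applies unchanged. Lemma 1 and the coupling argument of (a) give $N\ge e^{M/10}/6$. ∎
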